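\documentclass[11pt]{article}
\usepackage{mathptmx}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\zo}{\{0,1\}}
\newcommand{\poly}{{\rm poly}}
\newcommand{\F}{\mathbb{F}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{One short program in short time,\\ with an oracle for Kolmogorov complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Teutsch~\cite{teu} and Zimand~\cite{zim} construct in polynomial time a list in which some element is a program for $x$ of length $C(x)+O(1)$. We show that, for every standard machine, a single such program can be found in deterministic polynomial time with an oracle for the plain Kolmogorov complexity $C$. If $C(x)\ge |x|^{\epsilon}$ for a fixed $\epsilon>0$, one round of queries to the set of random strings is enough. The additive constant cannot be removed: for some standard machines no polynomial-time algorithm with oracle $C$ finds shortest programs. For these machines the halting problem is not polynomial-time reducible to $C$, even with randomness.
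\end{abstract}

\section{Introduction}

Suppose that we are told, for any string we like, the length of its shortest program. Can we then quickly write down a short program for a given string $x$ of length $n$?

Without any help, we can write down a list of candidates. Bauwens, Makhlin, Vereshchagin and Zimand~\cite{bmvz} compute in polynomial time a list containing a program for $x$ of length $C(x)+O(\log n)$. Teutsch~\cite{teu} lowered the overhead to $O(1)$, and Zimand~\cite{zim} gave a short proof of this. It remains to pass from the list to one program, and for this it is not enough to know the number $C(x)$. Otherwise, by trying all its values, we would get lists of linear size, whereas quadratic size is necessary~\cite{bmvz}. The best published bound that we know for a single program comes from the compressor of Bauwens and Zimand~\cite{bz}, which is probabilistic and, given $C(x)$, has overhead $O(\log^2 n)$. We show that by also asking about other strings one achieves constant overhead, deterministically.

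\begin{theorem}
\label{t:c}
For every standard machine $U$ there are a constant $c$ and a deterministic polynomial-time algorithm with oracle $C_U$ that, on every input $x$, outputs a $c$-short program for $x$.
\end{theorem}

Unless $x$ is extremely compressible, it suffices to know which strings are random, and all the questions can be asked at once.

\begin{theorem}
\label{t:r}
For every standard machine $U$ and every $\epsilon>0$ there are a constant $c$ and a deterministic polynomial-time algorithm, making nonadaptive queries to $R_U$, that outputs a $c$-short program for every input $x$ with $C_U(x)\ge |x|^{\epsilon}$.
\end{theorem}

With an oracle for the halting problem one finds an exactly shortest program in polynomial time, bit by bit. The last theorem shows that our oracles can be strictly weaker, and that $c$ has to depend on $U$.

\begin{theorem}
\label{t:low}
For every integer $c\ge0$ there is a standard machine $U$ with the following property. For every probabilistic polynomial-time algorithm with oracle $C_U$, there are infinitely many $x$ with $C_U(x)\ge |x|/4$ on which the algorithm outputs a $c$-short program with probability at most $1/2$. In particular, the halting problem is not in ${\rm BPP}^{C_U}$.
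\end{theorem}

Here is the terminology. $C_U(x\mid y)$ is the least length of a string $p$ with $U(p,y)=x$, and $y$ is omitted when it is empty. A string $p$ is a \emph{$c$-short program} for $x$ if $U(p)=x$ and $|p|\le C_U(x)+c$. The machine $U$ is \emph{standard} if each machine $V$ has a polynomial-time translator $t$, satisfying $U(t(p),y)=V(p,y)$ and $|t(p)|\le |p|+O(1)$. The oracle $C_U$ answers a query $z$ with the number $C_U(z)$. The set of \emph{random strings} is $R_U=\{z : C_U(z)\ge|z|\}$.

Theorems~\ref{t:c} and~\ref{t:r} are search-to-decision reductions. Such reductions have been studied for time-bounded complexity, for instance by Hirahara~\cite{hir18} and by Mazor and Pass~\cite{mp24}. Our results concern complexity without time bounds, and the programs that we output may run for a long time.

Theorem~\ref{t:low} bears on the question whether the halting problem reduces in polynomial time to $R_U$~\cite{abkmr,abk}. For every optimal $U$ there is a truth-table reduction with no time bound~\cite{kum} and a reduction by polynomial-size circuits~\cite{abkmr}. Milovanov~\cite{mil} constructed an optimal $U$ for which a polynomial-time reduction exists. Machines with no such reduction are known for prefix-free complexity~\cite{mp02,afg}, but we know of no earlier example for plain complexity. Together with~\cite{mil}, Theorem~\ref{t:low} shows that the answer depends on the machine.

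\medskip
\textbf{Proof overview.} With the oracle we can pick from the list a nearly incompressible string $p$ that determines $x$ up to a constant number of possibilities. These possibilities form an enumerable set $T(p)$. We do not learn whether $p$ is a program for $x$; it could be such a program with one bit flipped. So we build a new program, consisting of $p$ and a tag of constant length that singles out $x$ in $T(p)$.

The difficulty is that the compressor and the decompressor see $T(p)$ differently. The decompressor sees the order in which the elements are enumerated. The compressor has no time to find this order, but it can find the rank of $x$ when $T(p)$ is sorted. This rank is useless to the decompressor until it knows that the enumeration has ended. Therefore the tag also contains a constant number of leading bits of the number of nonrandom extensions of $p$. These bits serve as a clock. If $T(p)$ grew after the time they indicate, then too many further extensions of $p$ would be compressible.

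That a count of nonrandom strings encodes a long running time is classical (see~\cite{suv}), and Kummer~\cite{kum} uses such counts with constant precision. Here we count only near $p$, which takes polynomially many queries. For the clock to work, $p$ must have many random extensions. We arrange this by a short walk on an expander, in the spirit of~\cite{bfnv}. For Theorem~\ref{t:r}, we recover $T(p)$ by list decoding the pattern of nonrandom extensions. List decoding against a randomness test is also used in~\cite{hir20}.

The proof of Theorem~\ref{t:low} uses the finite games of Muchnik and Positselsky~\cite{mp02} and of Allender, Friedman and Gasarch~\cite{afg}, in which two players pay for lowering complexities. With prefix-free complexity there is one budget. With plain complexity there is a separate budget for each program length, and the opponent might exhaust one of ours while spending elsewhere. We prevent this by putting prices on the lengths and adjusting them with the multiplicative weights rule (see~\cite{ahk}).

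\section{The proofs}

Until the proof of Theorem~\ref{t:low}, $U$ is a fixed standard machine and we drop the subscript $U$. Logarithms are in base $2$. Strings are sorted by length, and lexicographically within each length. Our descriptions consist of a few integers, each integer $i$ written in self-delimiting form on $O(\log(i+2))$ bits, followed by one string. The decoder then also knows the length of that string.

We use three known results.

\begin{theorem}[Teutsch~\cite{teu}; see also Zimand~\cite{zim}]
\label{t:list}
There are a constant $c_0$ and a polynomial-time function $f$ such that the list $f(x)$ contains a $c_0$-short program for $x$, for all $x$.
\end{theorem}

\begin{theorem}[Margulis, Gabber, Galil; see~\cite{hlw}]
\label{t:exp}
There is a constant $\rho<1$ such that for every even $k$ there is an undirected $8$-regular multigraph on $\zo^k$, with neighbors computable in time $\poly(k)$, whose normalized adjacency matrix has all nontrivial eigenvalues at most $\rho$ in absolute value.
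\end{theorem}

\begin{theorem}[Guruswami, Sudan~\cite{gs}]
\label{t:gs}
Given $N$ distinct points of $\F^2$, where $\F$ is a finite field, and an integer $D\ge1$, one can find in deterministic time $\poly(|\F|,D)$ all polynomials of degree at most $D$ whose graphs contain more than $\sqrt{DN}$ of the points.
\end{theorem}

Let $c_1$ be such that $C(z)\le|z|+c_1$ for all $z$. For $N\ge c_1$, at least $2^{N-c_1}-1$ of the $2^N-1$ programs of length less than $N$ print strings of length less than $N-c_1$. So at least $2^{N-c_1}$ strings of length $N$ are random. This also holds for $N<c_1$, since every length has a random string. We put $\delta=2^{-c_1-1}$.

We fix an integer $L\ge1$, to be chosen separately for the two theorems, and put
\[
m(k)=2\lceil L\log(k+2)\rceil .
\]
When a string $p$ is under discussion, $k$ stands for $|p|$ and $m$ for $m(k)$. Note that $k+m(k)$ determines $k$.

\begin{definition}
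Let $W(p)=\{y\in\zo^{m} : py\notin R\}$. The string $p$ is \emph{rich} if $|W(p)|\le(1-\delta)2^{m}$.
\end{definition}

The set $W(p)$ can be enumerated given $p$. It can also be computed with $\poly(k)$ nonadaptive queries to $R$. Both algorithms rest on the next two lemmas.

\begin{lemma}
\label{l:rich}
There are a constant $a$ and a polynomial-time function $f'$ such that, for every $x$, the list $f'(x)$ contains a rich string $p$ with
\[
C(x)\le|p|\le C(x)+a \qquad\mbox{and}\qquad C(x\mid p)\le a .
\]
\end{lemma}

\begin{lemma}
\label{l:tag}
Let $T(p)$ be a set of strings that can be enumerated given $p$, and let $B$ be a constant. There are a machine $V$ and a constant $g$ for which the following holds. Suppose that $p$ is rich, $m\ge g$, $|T(p)|\le B$ and $x\in T(p)$. Let $j$ be the number of elements of $T(p)$ that precede $x$ in sorted order, and let
\[
\sigma=\lfloor |W(p)|/2^{m-g}\rfloor .
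\]
Then $V(\sigma jp)=x$, where $\sigma$ and $j$ are written on $g$ bits each.
\end{lemma}

We first derive the two theorems and then return to the proofs of these lemmas. For Theorem~\ref{t:c} we work with the sets
\[
T_b(p)=\{z : C(\langle p,z\rangle)\le|p|+b\},
\]
where $\langle\cdot,\cdot\rangle$ is a polynomial-time pairing function. Their size is bounded by the usual counting argument for symmetry of information.

\begin{lemma}
\label{l:count}
There is a constant $\gamma$ such that, for all $p$ and all integers $b\ge0$, if $C(p)\ge|p|-b$ then $|T_b(p)|\le2^{3b+\gamma}$.
\end{lemma}
\begin{proof}
Assume that $T_b(p)$ is nonempty, and let $h=\lfloor\log|T_b(p)|\rfloor$. Fewer than $2^{k+b+1}$ pairs have complexity at most $k+b$. Hence fewer than $2^{k+b+1-h}$ strings $p'$ of length $k$ have $|T_b(p')|\ge2^h$, and they can be enumerated given $k,b,h$. Describe $p$ by $b$, $h$ and its index in this enumeration. We write the index on exactly $k+b+1-h$ bits, so that $k$ can be recovered. Thus
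\[
k-b\le C(p)\le k+b-h+O(\log(b+2)+\log(h+2)),
\]
which gives $h\le 2b+O(\log(b+2))$.
\end{proof}

\textbf{Proof of Theorem~\ref{t:c}.}
\medskip

Take $L=1$. The string $p$ given by Lemma~\ref{l:rich} satisfies $C(x)\le C(p)+O(1)$ and $C(\langle p,x\rangle)\le|p|+O(1)$. So there is a constant $b$ for which it satisfies
\begin{equation}
\label{e:test}
p \mbox{ is rich},\qquad C(p)\ge|p|-b,\qquad x\in T_b(p).
\end{equation}
Let $V$ and $g$ be given by Lemma~\ref{l:tag} for $T=T_b$ and $B=2^{3b+\gamma}$, and let $t$ be the translator from $V$ to $U$.

\medskip
\noindent\fbox{\parbox{0.96\textwidth}{
On input $x$:

(1) Find a shortest $p\in f'(x)$ that satisfies~(\ref{e:test}) and $m(|p|)\ge g$.

(2) Compute $W(p)$, and from it $\sigma$.

(3) Find all elements of $T_b(p)$ of length at most $n=|x|$, and from them $j$.

(4) Output $t(\sigma jp)$.
}}
\medskip

The string from Lemma~\ref{l:rich} has length at least $C(x)$. So it qualifies in step (1) for all but finitely many $x$, and we handle the exceptions by a table. Consequently the chosen $p$ has length at most $C(x)+a$. By Lemma~\ref{l:count} we have $|T_b(p)|\le B$. By Lemma~\ref{l:tag} the output is a program for $x$, and its length is at most $C(x)+a+2g+O(1)$.

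Only the running time of step (3) needs an argument. A prefix of a string is specified by the string and a length. So there is a bound $b'=b+O(\log(n+2))$ such that, whenever $z\in T_b(p)$ and $|z|\le n$, all prefixes of $z$ are in $T_{b'}(p)$. Starting from the empty string, we extend strings one bit at a time up to length $n$, and we discard those that the oracle shows to be outside $T_{b'}(p)$. By Lemma~\ref{l:count}, only $\poly(n)$ strings survive. The oracle tells us which of the survivors are in $T_b(p)$.~\qed
\medskip

For Theorem~\ref{t:r} we need a set $T(p)$ that can be read off from $W(p)$. We bound its size with a form of the leftover hash lemma.

\begin{lemma}
\label{l:hash}
Let $0<\tau<1/2$, and let $(h_i)_{i\in I}$ be a finite family of functions from a finite set $S$ to $\zo^d$. Suppose that any two distinct elements of $S$ collide under at most a fraction $(1+\tau)2^{-d}$ of the functions. If the pairs $(i,h_i(s))$, for $i\in I$ and $s\in S$, miss at least a fraction $2\tau$ of $I\times\zo^d$, then $|S|\le2^d/\tau$.
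\end{lemma}
\begin{proof}
Assume that $S$ is nonempty, and take two independent copies of $(i,h_i(s))$ with $i$ and $s$ uniform. They coincide with probability at most $(1/|S|+(1+\tau)2^{-d})/|I|$. This probability is at least the reciprocal of the size of the support, hence at least $(1+2\tau)2^{-d}/|I|$. So $1/|S|\ge\tau2^{-d}$.
\end{proof}

\textbf{Proof of Theorem~\ref{t:r}.}
\medskip

Take $L=\lceil1/\epsilon\rceil+1$, and let $a$ and $f'$ be given by Lemma~\ref{l:rich}. Let $d$ be a large even constant, chosen below. For $k$ such that $m(k)>d$, let $\F$ be the field with $Q=2^{(m-d)/2}$ elements, written as bit strings, and let $D=(k+2)^{L-1}$. Then $Q=\poly(k)$, and $Q/D\to\infty$ as $k\to\infty$.

For a string $z$, let $P_z$ be the monic polynomial of degree $|z|$ whose other coefficients are the bits of $z$. For $e\in\F$, let $[e]$ denote the first $d$ bits of $e$. Define
\[
T(p)=\{z : |z|\le D, \mbox{ and } (u,v,[v\cdot P_z(u)])\in W(p)\mbox{ for all }u,v\in\F\},
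\]
where a triple is read as a string of length $m$. If $m\le d$, let $T(p)$ be empty. This set can be enumerated given $p$. Put $\tau=\delta/4$ and $B=2^d/\tau$. We establish three properties.

\smallskip
\emph{(a) If $C(x)\ge|x|^\epsilon$, $p$ is the string from Lemma~\ref{l:rich}, and $m>d$, then $x\in T(p)$.}
First, $|x|\le k^{1/\epsilon}\le D$. Next, the concatenation of $p,u,v$ and $[v\cdot P_x(u)]$ is described by $d$, a program of length at most $a$ for $x$ given $p$, and the concatenation of $p,u,v$. The last string has length $k+m-d$, which determines $k$. The description has length $k+m-d+O(\log d)$, where the hidden constant does not depend on $d$. We choose $d$ so that this is less than $k+m$. Then all the required triples are in $W(p)$.

\smallskip
\emph{(b) If $p$ is rich and $k$ is large, then $|T(p)|\le B$.}
Consider the functions $z\mapsto[v\cdot P_z(u)]$, indexed by $(u,v)$. Two distinct strings of length at most $D$ collide with probability at most $D/Q+2^{-d}$, which is at most $(1+\tau)2^{-d}$ for large $k$. Since $W(p)$ misses a fraction $\delta\ge2\tau$ of all triples, Lemma~\ref{l:hash} applies.

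\smallskip
\emph{(c) If $p$ is rich and $k$ is large, then $T(p)$ can be computed from $W(p)$ in time $\poly(k)$.}
For each $u\in\F$ compute
\[
S_u=\{e\in\F : (u,v,[v\cdot e])\in W(p)\mbox{ for all }v\in\F\}.
\]
By averaging, there are at least $\delta Q/2$ elements $u$ such that $W(p)$ misses at least a fraction $\delta/2=2\tau$ of the triples that begin with $u$. For these $u$, Lemma~\ref{l:hash} applied to the functions $e\mapsto[v\cdot e]$ gives $|S_u|\le B$. Collect all points $(u,e)$ with $|S_u|\le B$ and $e\in S_u$. There are at most $BQ$ of them, and for $z\in T(p)$ the graph of $P_z$ contains at least $\delta Q/2$. For large $k$ we have $\delta Q/2>\sqrt{DBQ}$. So Theorem~\ref{t:gs} yields a list that includes all these $P_z$, and we check each candidate against $W(p)$.

\smallskip
Now let $V$ and $g$ be given by Lemma~\ref{l:tag} for $T$ and $B$, and let $t$ be the translator from $V$ to $U$. Let $k_0$ be such that (b), (c) and $m(k)>\max(d,g)$ hold for all $k\ge k_0$. The algorithm computes $W(p)$ for all $p\in f'(x)$, in one round of queries. It chooses a shortest rich $p\in f'(x)$ with $|p|\ge k_0$ and $x\in T(p)$. It computes $\sigma$ from $W(p)$ and $j$ by (c), and it outputs $t(\sigma jp)$.

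Suppose that $C(x)\ge|x|^\epsilon$. The finitely many $x$ with $C(x)<k_0$ are handled by a table. For the others, (a) shows that $p$ exists and that $|p|\le C(x)+a$. By (b) and Lemma~\ref{l:tag}, the output is a program for $x$ of length $C(x)+O(1)$.~\qed
\medskip

We turn to the two lemmas that were left unproved.
\medskip

\textbf{Proof of Lemma~\ref{l:rich}.}
\medskip

At least a fraction $2\delta$ of the strings of length $k+m(k)$ are random. By averaging, the fraction $\mu$ of rich strings in $\zo^k$ is at least $\delta$.

Let $k$ be even, and consider the graph from Theorem~\ref{t:exp}. Given an integer $h\ge2$, compute an integer $r$ with $\rho^{2r}/\delta\le2^{-h}$. Call a vertex \emph{remote} if no walk of length $r$ from it ends in a rich string. Let $A$ be the normalized adjacency matrix and $\phi$ the indicator function of the rich strings. The mean square of $A^r\phi-\mu$ is at most $\rho^{2r}\mu$, and $A^r\phi$ vanishes at remote vertices. So the fraction of remote vertices is at most $\rho^{2r}/\mu\le2^{-h}$.

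The strings that are not rich can be enumerated. Hence so can the remote vertices, given $k$ and $h$. A remote vertex is therefore described by $h$ and an index written on exactly $k-h$ bits, and its complexity is at most $k-h+O(\log h)$.

Let $q\in f(x)$ be a $c_0$-short program for $x$. Let $q'$ be whichever of $q$ and $q0$ has even length, and let $k=|q'|$. Then $C(q')\ge C(x)-O(1)\ge k-O(1)$, with constants that do not depend on $h$. So if $h$ is a large enough constant, $q'$ is not remote. Let $p$ be a rich endpoint of a walk of length $r$ from $q'$. We have $C(x)\le|p|\le C(x)+c_0+1$. From $p$ and $O(1)$ further bits we can walk back to $q'$, recover $q$, and run it. Thus $C(x\mid p)=O(1)$.

Accordingly, $f'(x)$ is obtained by padding each element of $f(x)$ to even length and listing the endpoints of all $8^r$ walks of length $r$ from it.~\qed
\medskip

\textbf{Proof of Lemma~\ref{l:tag}.}
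\medskip

Fix an algorithm that, given $p$, enumerates $T(p)$ and $W(p)$ together in stages. We will choose $g$ with $2^g\ge\max(B,1/\delta)$. Then $j<2^g$, and $\sigma<2^g$ because $p$ is rich.

\medskip
\noindent\fbox{\parbox{0.96\textwidth}{
On input $\sigma jp$, the machine $V$ runs the enumeration up to the first stage $s$ by which at least $\sigma2^{m-g}$ elements of $W(p)$ have appeared. It sorts the elements of $T(p)$ seen so far and outputs the one that has $j$ predecessors.
}}
\medskip

By the definition of $\sigma$, the stage $s$ exists, and fewer than $2^{m-g}$ elements of $W(p)$ appear after it. It is enough to show that all of $T(p)$ has appeared by stage $s$.

Suppose that the last element of $T(p)$ appears at a stage $s'>s$. Let $Y$ consist of the first $2^{m-g}$ strings of length $m$ that have not appeared in $W(p)$ by stage $s'$. There are enough such strings, since $p$ is rich and $2^{-g}\le\delta$. The stage $s'$, and with it the set $Y$, can be computed from $p$, $g$ and the number $|T(p)|\le B$.

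So for $y\in Y$, the string $py$ is described by $g$, $|T(p)|$, and the concatenation of $p$ with the index of $y$ in $Y$, written on $m-g$ bits. The length of this concatenation determines $k$. Therefore
\[
C(py)\le k+m-g+O(\log g),
\]
where the hidden constant depends on $U$, $L$, $T$ and $B$, but not on $g$. We choose $g$ so that the right side is less than $k+m$. Then $Y\subseteq W(p)$. So $2^{m-g}$ elements of $W(p)$ appear after stage $s$, a contradiction.~\qed
\medskip

\textbf{Proof of Theorem~\ref{t:low}.}
\medskip

Let $U_0$ be a standard machine, and let $c_1$ now be such that $C_{U_0}(z)\le|z|+c_1$ for all $z$.

\smallskip
\emph{The machine.} We will enumerate \emph{declarations} $(z,\ell)$, where $z$ is a string and the integer $\ell\ge0$ is the \emph{level}. Each declaration adds $2^{-\ell}$ to the \emph{load} of its level. Whenever $U_0(q)$ halts, we declare $(U_0(q),|q|)$. This contributes load at most $1$ to each level. The other declarations, described below, will contribute at most $4$. So there are fewer than $2^{\ell+3}$ declarations of level $\ell$.

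Every string has a \emph{color} in $\zo$. It is initially $0$ and may be reset during the construction. When $(z,\ell)$ is declared, we take an unused string $e$ of length $\ell+3$ and put $U(1e\chi)=z$, where $\chi$ is the current color of $z$. In addition, we put $U(0^{c+6}q,y)=U_0(q,y)$ for all $q$ and $y$, which makes $U$ standard. Then
\[
C_U(z)=5+\min\{\ell : (z,\ell)\mbox{ is declared}\},
\]
and no program of the form $0^{c+6}q$ is $c$-short.

Let $M_1,M_2,\ldots$ be an effective list of probabilistic oracle machines in which each machine occurs infinitely often, and stop $M_i$ after $n^i+i$ steps on inputs of length $n$. For each $i$ we run a process that defeats $M_i$, and the processes are dovetailed. Process $i$ has the parameters
\[
n=n_i,\qquad N=N_i=n^i+i+c_1,\qquad \lambda=\lceil\log(N+1)\rceil,\qquad \eta=\frac{2^{-10\lambda-n/4}}{2\lambda}.
\]
Here $n$ is the least multiple of $4$ such that $n/4\ge N_{i-1}$ (with $N_0=1$) and
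\begin{equation}
\label{e:n}
10\cdot2^{n/2+c}<2^n,\qquad 1+5(N+1)^2/\eta\le2^{n/2-1}.
\end{equation}
It exists because $N$ and $2^\lambda$ are polynomial in $n$. Process $i$ makes declarations only at the levels $\ell$ with $n/4<\ell\le N$. We say that it \emph{owns} these levels. No level has two owners.

\smallskip
\emph{The game.} Fix $i$. A \emph{position} is a function $F$ that assigns an integer $0\le F(z)\le|z|+c_1$ to each string $z$ of length at most $n^i+i$. A declaration $(z,\ell)$ \emph{lowers} $F$ if $z$ is in its domain and $\ell<F(z)$, and applying it sets $F(z)=\ell$. For $x\in\zo^n$, run $M_i$ on $x$ with the oracle $z\mapsto F(z)+5$. The \emph{outcome} of $F$ is $1$ if the output ends in $1$ with probability at least $1/2$, and is $0$ otherwise.

Given $x$, a starting position, and positive rational prices $w_0,\ldots,w_N$, players $0$ and $1$ play as follows. Each has budget $\eta$. The player whose name differs from the current outcome must move. A move is a declaration that lowers $F$ at a level $\ell$ owned by process $i$, and it costs $w_\ell2^{-\ell}$. A player who must move and has no affordable move loses. The game is finite, so we can compute the winner and a winning strategy.

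\smallskip
\emph{The process.} Process $i$ keeps a position, initially $F(z)=|z|+c_1$, and prices, initially all $1$. It reads all the declarations that it did not make itself, one at a time, and ignores those that do not lower $F$. We call the remaining ones \emph{foreign}. It applies to $F$ the foreign declarations and its own. Hence $F(z)$ converges to $C_U(z)-5$. The process makes a sequence of \emph{attempts}, each of the following form.

\medskip
\noindent\fbox{\parbox{0.96\textwidth}{
(1) Choose $x\in\zo^n$ for which nobody has yet made a declaration of level at most $n/2+c$. Set $F(x)=n/2$, and compute the winner $b$ of the game for $x$ from this position, at the current prices. Give $x$ the color $1-b$ and declare $(x,n/2)$. No other declaration is made during this step.

(2) Play the winning strategy of $b$, declaring each of its moves. Read new declarations only while the outcome is $b$, and treat the foreign ones as moves of the other player.

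(3) Charge $w_\ell2^{-\ell}$ for each foreign declaration of level $\ell$. As soon as the total charge in this attempt exceeds $\eta$, end the attempt and update the prices.
}}
\medskip

The update is as follows. Let $\alpha_\ell$ be the load that our moves in step (2) added to level $\ell$. Take the loads added by the foreign declarations of this attempt, and scale them down by a common factor to numbers $\beta_\ell$ with $\sum_\ell w_\ell\beta_\ell=\eta$. Note that $\sum_\ell w_\ell\alpha_\ell\le\eta$. Replace each $w_\ell$ by
\[
w_\ell\,(1+\lambda\alpha_\ell-\lambda\beta_\ell).
\]

\smallskip
\emph{The loads.} We show by induction on $i$ that process $i$ makes finitely many attempts and adds load at most $4$ to each level. By the induction hypothesis, the total foreign load is at most $5$ at every level $\ell\le N$. At the levels owned by process $i$ it is at most $1$.

Let $A_\ell$ and $B_\ell$ be the sums of $\alpha_\ell$ and of $\beta_\ell$ over the attempts completed so far. Thus $B_\ell\le5$, and $B_\ell\le1$ at owned levels. We claim that before every attempt
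\begin{equation}
\label{e:inv}
\sum_{\ell=0}^N w_\ell\le N+1\qquad\mbox{and}\qquad w_\ell\ge2^{\lambda(A_\ell-2B_\ell)}\quad\mbox{for all }\ell\le N .
\end{equation}
This is true initially. If it is true before an attempt, then all prices are at least $2^{-10\lambda}$. So a budget of $\eta$ pays for load at most $2^{-n/4}/(2\lambda)$ at any one level. This has two consequences. First, a foreign declaration of level at most $n/4$ ends the attempt at once, so all foreign declarations that do not end it are legal moves. Second, $\lambda\alpha_\ell$ and $\lambda\beta_\ell$ lie in $[0,1/2]$. For $s,s'\in[0,1/2]$ we have
\[
1+s-s'\ge(1+s)(1-s')\ge2^{s-2s'},
\]
so the update preserves the second part of~(\ref{e:inv}). It changes the sum of the prices by $\lambda(\sum_\ell w_\ell\alpha_\ell-\eta)\le0$, so it preserves the first part as well.

At an owned level, (\ref{e:inv}) gives $2^{\lambda(A_\ell-2)}\le N+1\le2^\lambda$, and hence $A_\ell\le3$. The moves of an unfinished attempt add at most $1/2$.

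All prices are at most $N+1$, so each completed attempt has $\sum_\ell\beta_\ell\ge\eta/(N+1)$. Since $\sum_\ell B_\ell\le5(N+1)$, at most $5(N+1)^2/\eta$ attempts are completed. By~(\ref{e:n}), the declarations made in step (1) add at most $1/2$ to the load of level $n/2$. This gives the bound $4$, at every moment of the construction.

It follows that at most $10\cdot2^{n/2+c}$ strings have been declared at levels up to $n/2+c$ at any moment. (These levels are at most $N$, since (\ref{e:n}) implies $n/2+c<n$.) By~(\ref{e:n}), step (1) always finds a string $x$.

\smallskip
\emph{The last attempt.} Let $x$ and $b$ belong to the last attempt of process $i$. The position changes only finitely often, and the winning strategy always has a move when the outcome is not $b$. So the final position, which describes the true oracle $C_U$, has outcome $b$. Thus the output of $M_i$ on $x$ ends in $1-b$ with probability at most $1/2$.

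On the other hand, $C_U(x)\le n/2+5$. So every $c$-short program for $x$ comes from a declaration of level at most $n/2+c$. All these declarations were made after $x$ received the color $1-b$, and that color is never reset. Hence every $c$-short program for $x$ ends in $1-b$. Moreover $C_U(x)>n/4$, because a declaration for $x$ of level at most $n/4$ would have ended the attempt. Every polynomial-time algorithm is some $M_i$ for infinitely many $i$, which proves the first assertion.

Finally, the statement ``$x$ has a $U$-program of length $k$ that begins with $q$'' reduces in polynomial time to the halting problem. If the latter were in ${\rm BPP}^{C_U}$, then error reduction and a search bit by bit would find a shortest program for every $x$ with probability at least $2/3$.~\qed
\medskip

\textbf{Note.} The hypothesis $C(x)\ge|x|^\epsilon$ in Theorem~\ref{t:r} allows the length of the extensions of $p$ to depend only on $|p|$, which the decompressor knows. We do not know whether the oracle $R_U$ gives constant overhead for all strings, nor whether Theorem~\ref{t:c} holds for prefix-free machines.

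\end{document}
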